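\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Routing against Balanced Adversaries in Radio Networks:\\
A Counterexample and a Short Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study routing in multi-hop radio networks of $n$ nodes, against an
adversary with injection rate $\rho$, burstiness $b$, and paths of at most
$L$ links.
The main theorem of Chlebus, Cholvi, Garncarek, Jurdzi\'nski and Kowalski
(2017) asserts bounded packet latency whenever $\rho L<1$.
We show that this theorem is false, already on a cycle of six nodes.
For each $L$, if $\rho L>3/4$ then every algorithm is unstable for some
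network and burstiness.
We give a short self-contained proof of a corrected theorem: if $2\rho L<1$
then latency $\cO((n+bL)/(1-2\rho L))$ is attainable.
The constant $2$ is optimal for $L=1$, and the same proof covers all of
$\rho L<1$ if the adversary is constrained at links instead of nodes.
A separate argument, using exhaustive local computation, gives bounded
latency for $\rho<3/(4L+6)$.
Our bounds allow any number of control bits in a message; with the shorter
messages of the original algorithm, the term $n$ becomes $n\log^4 n$.
\end{abstract}

\section{Introduction}

A transmission in a radio network reaches all the neighbors of the sender,
and prevents them from hearing anybody else.
The resulting interference between links may be one-sided: a link can
disturb another without being disturbed by it.
The two links still cannot both succeed in one round, and this limits the
traffic that a network can sustain.

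Chlebus et al.~\cite{CCGJK} introduced an adversary that bounds, for each
node, the rate of the traffic that this node can disturb.
They call an adversary of rate~$\rho$, burstiness~$b$ and maximum path
length~$L$ \emph{balanced} if $\rho L<1$.
Their main result \cite[Theorem~3]{CCGJK} is the following claim.
\begin{quote}
$(\star)$ On every network of $n$ nodes and against every balanced
adversary, their algorithm \textsc{Old-Go-First} has packet latency
$\cO\bigl(\frac{n\log^4 n+bL}{1-\rho L}\bigr)$.
\end{quote}
Our aim was a simpler proof of $(\star)$.
No proof at full strength exists, because $(\star)$ is false, and it stays
false with any other algorithm in place of \textsc{Old-Go-First}.
We refute it, and then give a short proof of a corrected statement.

\paragraph{Related work.}
Adversarial queuing originates with Borodin et al.~\cite{BKRSW} and Andrews
et al.~\cite{AAFLLK}.
The closest work is~\cite{CCGJK}, from which we take the model, the
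division of an execution into two-phase windows, and the recurrence for
their lengths.
Cholvi et al.~\cite{CGJK} quote its threshold $1/L$ and study
packet-oblivious routing against a different adversary.
We know of no earlier correction of~$(\star)$.

Our algorithmic tools are known.
Kesselheim~\cite{Kesselheim} obtains dynamic protocols by repeatedly
scheduling the next hop of every packet.
Smallest-last coloring is due to Matula and Beck~\cite{MB}.
Its analysis through an orientation, at the cost of a factor of two, is
standard; see Wan~\cite{Wan} for its use in wireless scheduling.
Our constraint at links is a variant of the familiar row constraints,
discussed by Ganesan~\cite{Ganesan}.
Chlebus et al.~\cite{CGGPR} used a depth-first token to broadcast in
symmetric radio networks in linear time.
Random initial delays come from Leighton, Maggs and Rao~\cite{LMR}.

\paragraph{Our results.}
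Theorem~\ref{thm:unstable} shows that, for suitable networks and
burstiness, all algorithms are unstable if $\rho L>3/4$, and also if $L=1$
and $\rho>1/2$.
Theorem~\ref{thm:main} replaces $(\star)$.
It gives latency at most $(10n+4bL)/(1-2\rho L)$ when $2\rho L<1$.
It also recovers the whole range $\rho L<1$ under a constraint at links,
which is implied by the inequality that the proof in~\cite{CCGJK} takes for
granted.
Its proof uses only the short Lemmas~\ref{lem:color} and~\ref{lem:window},
and no external result.

Theorem~\ref{thm:sharp} is a supplement which shows that the constant $3/4$
is asymptotically right as $L$ grows: latency is bounded for
$\rho<3/(4L+6)$, provided that nodes may compute shortest schedules.
Both algorithms are deterministic and distributed, and know neither the
topology nor the adversary.
They use long control messages.
If a message may describe the queue of only one node, as in
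\textsc{Old-Go-First}, then the term linear in $n$ becomes
$\cO(n\log^4 n)$.

\section{Routing under Interferences}

We work in the model of~\cite{CCGJK}.
A network is a connected simple graph on $n\ge 2$ nodes named
$1,\dots,n$, each of which knows $n$ and its own name.
We write $N[v]$ for the set consisting of $v$ and its neighbors.
An oriented edge $u\to v$ is a \emph{link} with \emph{tail}~$u$ and
\emph{head}~$v$.
Time proceeds in synchronous rounds $1,2,\dots$, and $v$ hears its
neighbor~$u$ exactly when $u$ is the only transmitting node of~$N[v]$.
Local computation takes no time.

\subsection{Routing}

A \emph{tour} is an injected packet together with a prescribed simple
oriented path, whose number of links is the tour's \emph{length}.
A \emph{hop} is a tour together with one of its links.
The hop is \emph{performed} when the head of this link hears the tour from
the tail.
A tour is delivered by performing its hops in order, in distinct rounds.
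A message carries at most one tour, and may carry control bits.

\subsection{Interferences}

A node $w$ \emph{conflicts} with a link $u\to v$ if $w\in N[v]$.
It conflicts with a tour if it conflicts with at least one of the tour's
links.

We say that two links, or two hops, \emph{clash} if the tail of at least one
of them conflicts with the other.
Links with a common tail clash; in particular, every link clashes with
itself.
Two distinct clashing hops cannot be performed in one round: either one
node would send two tours, or some head $v$ would have two transmitters
in~$N[v]$.
Conversely, hops that do not clash with one another can all be performed in
one round, if their packets are at their tails.

\subsection{Static link scheduling}

The \emph{smallest-last order} of a finite set $H$ of hops is obtained by
putting last a hop that clashes with the fewest hops of~$H$, and ordering
the rest recursively.
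Ties are broken by a fixed rule.
\emph{First-fit} colors ordered hops one by one, giving each the least
positive integer not given to an earlier hop that clashes with it.
Let $p(S)$ be the number of ordered pairs $(e,e')\in S\times S$ of clashing
hops, the pairs $(e,e)$ included.

\begin{lemma}
\label{lem:color}
Suppose that $p(S)\le D|S|$ for all $S\subseteq H$.
Then each hop clashes with at most $D-1$ earlier hops in the smallest-last
order of~$H$, so first-fit uses at most $D$ colors.
If every node conflicts with at most $C$ hops of~$H$, then the assumption
holds with $D=2C$.
\end{lemma}

\begin{proof}
By averaging, the hop put last in a remaining set $S$ clashes with at most
$D$ hops of~$S$, one of which is itself.
For the second claim, at most $C|S|$ pairs $(e,e')\in S\times S$ are such
that the tail of $e$ conflicts with~$e'$.
Every clashing pair is such a pair or the reverse of one.
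\end{proof}

\subsection{Adversaries}

The \emph{load} of a node in an interval $\tau$ of rounds is the number of
tours injected in $\tau$ with which it conflicts.
An \emph{adversary of type $(\rho,b,L)$}, where $0\le\rho\le 1$, $b>0$ and
$L$ is a positive integer, injects tours of length at most~$L$ so that every
load in every interval $\tau$ is at most $\rho|\tau|+b$.
This is the adversary of~\cite{CCGJK}.

A \emph{link-constrained adversary} of type $(\rho,b,L)$ obeys the following
rule instead of the bound on loads.
For every interval $\tau$ and every link $e$ of a tour injected in~$\tau$,
at most $\rho|\tau|+b$ tours injected in $\tau$ have a link that clashes
with~$e$.
We mean this variant only where we name it.

\section{Stability}

An algorithm is \emph{stable} against an adversary if the number of
undelivered tours stays bounded in every execution.
Its \emph{packet latency} is the supremum of the times from injection to
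delivery.
Bounded latency implies stability.

Here is a counterexample to $(\star)$.
Take the six-cycle in which $u_i$ is adjacent to $v_i$ and~$v_{i+1}$, with
indices modulo~$3$.
The three links $u_i\to v_i$ clash pairwise, yet each node conflicts with at
most two of them.
Inject one tour on each of these links in each of the rounds
$\lceil 5j/2\rceil$, for $j\ge 1$.
This conforms to the balanced type $(4/5,2,1)$.
Six tours arrive every five rounds and at most five are delivered, so no
algorithm is stable.

The claim fails for every other value of $L$ as well.

\begin{theorem}
\label{thm:unstable}
Let $\rho\le 1$, and suppose that $\rho L>3/4$, or that $L=1$ and
$\rho>1/2$.
There is a burstiness $b$ such that, for all sufficiently large~$n$, some
network of $n$ nodes makes every routing algorithm unstable against the
adversary of type $(\rho,b,L)$.
\end{theorem}

\begin{proof}
It suffices to find a network with $k$ disjoint paths of length $L$ such
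that all their links clash pairwise, every node conflicts with at most $c$
of the paths, and $c/k<\rho L$.
Indeed, inject one tour along each path in each of the rounds
$\lceil jc/\rho\rceil$, for $j\ge 1$.
An interval of $t$ rounds contains at most $\rho t/c+1$ of these rounds, so
the injections conform to the type $(\rho,c,L)$.
At most one hop is performed per round, so at least
$kL\lfloor \rho t/c\rfloor-t$ hops are outstanding after round~$t$.
This number tends to infinity, and a tour accounts for at most $L$ hops.
Attaching leaves to one node preserves the required properties and gives
all larger values of~$n$.

Below, paths are indexed modulo~$k$, and $h$ is a sufficiently large
positive integer.

For $L=1$ and $\rho>1/2$, let $k=2h+1$, join $u_i$ to
$v_i,v_{i+1},\dots,v_{i+h}$, and take the paths $u_i\to v_i$.
Any two distinct indices can be written as $i$ and $i+s$ with
$1\le s\le h$, so all these links clash.
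A node $u_i$ conflicts with $c=h+1$ of them, and a node $v_i$ with one.
The ratio $c/k$ tends to $1/2$.

For $\rho L>3/4$, let $k=4h+1$.
Take disjoint paths $P_i=\langle x_{i,0},\dots,x_{i,L}\rangle$ and make the
nodes of each path a clique.
For $1\le s\le 2h$, join each $x_{i,a}$ with $a\equiv s \pmod 2$ to all the
nodes of~$P_{i+s}$.
Links of the same path clash.
Any two distinct paths are $P_i$ and $P_{i+s}$ for some $i$ and
$1\le s\le 2h$.
Every link of $P_i$ has an endpoint adjacent to all of $P_{i+s}$, so it
clashes with every link of~$P_{i+s}$.
A node $x_{i,a}$ has neighbors only in $P_i$, in the $h$ paths $P_{i+s}$
with $s\equiv a\pmod 2$, and in the $2h$ paths~$P_{i-s}$.
We may therefore take $c=3h+1$, and $c/k$ tends to $3/4$.
\end{proof}

The faulty step in~\cite{CCGJK} is the inequality $\Delta+1\le\rho w+b$.
Here $\Delta$ is the maximum degree of the \emph{conflict graph} of the
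tours injected in a window of $w$ rounds, in which two tours are adjacent if
they share a node or have clashing links.
Loads bound how many tours a node disturbs, but not how many disturb it.
On the six-cycle, $q$ rounds of injections give loads at most $2q$, while
$\Delta+1=3q$.

Lowering the rate does not save \textsc{Old-Go-First}.
That algorithm holds the tours injected in a window until the next window,
which then lasts at least $\Delta+1$ rounds.

\begin{proposition}
For every $0<\rho\le 1$ there is a tree on which \textsc{Old-Go-First} has
unbounded packet latency against the adversary of type $(\rho,2,1)$.
\end{proposition}

\begin{proof}
Let $m=\lceil 2/\rho\rceil$.
Give a node $v$ the neighbors $u,y_1,\dots,y_{4m}$, and attach a leaf $z_i$
to each~$y_i$.
Every $m$ rounds, inject one tour on $u\to v$ and one on each $y_i\to z_i$.
Each node conflicts with at most two of these links, so this conforms to the
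type.
The link $u\to v$ clashes with all the others, so a window with $q\ge 1$
rounds of injections is followed by a window longer than $4mq$.
Some window thus has length $w\ge m$, and any such window is followed by one
longer than $4m\lfloor w/m\rfloor\ge 2w$.
Tours injected in the first $m$ rounds of a window wait until its end, so
latency is unbounded.
\end{proof}

\section{Efficient Routing}

The repair is to color hops instead of whole tours, anew at each step along
the paths.
We call the resulting algorithm \textsc{Hop-By-Hop}.
An execution is a sequence of \emph{windows}.
A window delivers its \emph{old} tours, which are those injected in the
preceding window, and it has two phases.

\medskip
\noindent
\emph{Phase~1}: all nodes learn the network and the old tours, in $5n$
rounds.
\begin{enumerate}
\item
Node $i$ transmits its name in the $i$th round, so every node learns its
neighbors.
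\item
Node $1$ sends a token on a depth-first traversal.
The token records the visited nodes, their neighbors, and the identifiers
and paths of their old tours.
\item
The token repeats the traversal, showing the complete record to every node.
\end{enumerate}

\noindent
\emph{Phase~2}: for $j=1,2,\dots$, up to the length of the longest old tour:
\begin{enumerate}
\item
Color the set $H_j$ of the $j$th hops of the old tours by first-fit in
smallest-last order.
\item
Perform the color classes one after another, one class per round.
\end{enumerate}

During a traversal only the holder of the token transmits, so a traversal
takes $2(n-1)$ rounds.
We pad Phase~1 with idle rounds to exactly $5n$.
All the nodes then compute the same schedule for Phase~2, and so agree on
when the window ends.
This schedule delivers all the old tours, because distinct hops of one color
do not clash.

\begin{lemma}
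\label{lem:window}
Let $0\le\alpha<1$ and $\beta\ge 0$.
If Phase~2 takes at most $\alpha w+\beta$ rounds whenever the preceding
window has length~$w$, then packet latency is at most
$2(5n+\beta)/(1-\alpha)$.
\end{lemma}

\begin{proof}
Let $W=(5n+\beta)/(1-\alpha)$.
The first window has length $5n\le W$, and a window of length at most $W$ is
followed by one of length at most $5n+\alpha W+\beta=W$.
Every tour is injected and delivered within two consecutive windows.
\end{proof}

\begin{theorem}
\label{thm:main}
On every network of $n$ nodes, the packet latency of \textsc{Hop-By-Hop} is
at most
\begin{enumerate}
\item[(a)]
$\dfrac{10n+4bL}{1-2\rho L}$ against an adversary of type $(\rho,b,L)$ with
$2\rho L<1$;
\item[(b)]
$\dfrac{10n+2bL}{1-\rho L}$ against a link-constrained adversary of type
$(\rho,b,L)$ with $\rho L<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let the preceding window have length $w$, and put $C=\rho w+b$.
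There are at most $L$ sets~$H_j$, and each has at most one hop of any tour.

In case~(a), every node conflicts with at most $C$ hops of~$H_j$.
By Lemma~\ref{lem:color}, Phase~2 takes at most $2LC$ rounds.
Apply Lemma~\ref{lem:window} with $\alpha=2\rho L$ and $\beta=2bL$.

In case~(b), every hop of $H_j$ clashes with at most $C$ hops of~$H_j$, so
Lemma~\ref{lem:color} applies with $D=C$.
Apply Lemma~\ref{lem:window} with $\alpha=\rho L$ and $\beta=bL$.
\end{proof}

By Theorem~\ref{thm:unstable} for $L=1$, the constant $2$ in the condition
of~(a) cannot be lowered.
If injections satisfy $\Delta+1\le\rho|\tau|+b$ in every interval $\tau$ in
which a tour is injected, then they are link-constrained.
So part~(b) attains the bound of $(\star)$, for all $\rho L<1$, under the
assumption on which the argument in~\cite{CCGJK} rests.

Our token combines the data of many nodes in one message.
To avoid this, replace the two traversals by the gossiping algorithm
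of~\cite{CKPR}, used also in~\cite{CCGJK}.
It delivers one rumor from each node to all nodes in $\cO(n\log^4 n)$
rounds, with one rumor per message.
The only effect on the analysis is that $5n$ becomes $\cO(n\log^4 n)$ in
Lemma~\ref{lem:window}.

\section{Routing Long Tours}

We now close the gap between the constants $1/2$ and $3/4$ as $L$ grows.
Nothing above depends on this section.
The reason for the improvement is that an inner node of a tour is both a
tail and a head, which makes its interferences partly mutual.

\begin{lemma}
\label{lem:inner}
Let $F$ be a set of tours of length at most $L$ such that every node
conflicts with at most $C$ of them.
If $S$ is a set of hops of these tours that contains no first hop, then
$p(S)\le\frac43 LC|S|$.
\end{lemma}

\begin{proof}
Let $I_g(u)$ be $1$ if node $u$ conflicts with tour~$g$, and $0$ otherwise.
For a hop $e$ along $u\to v$, put
\[
s_g(e)=I_g(u)+I_g(v)
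\qquad\text{and}\qquad
d_g(e)=I_g(u)-I_g(v).
\]
Then $|d_g(e)|\le\min\{1,s_g(e)\}$.
Let $S_f$ consist of the hops in $S$ that belong to tour~$f$.
Fix $f,g\in F$, possibly equal.
For $e\in S_f$ along $u\to v$ and $e'\in S_g$ along $x\to y$, consider
\[
Q(e,e')=s_g(e)+s_f(e')-d_g(e)\,d_f(e')\ \ge\ 0 .
\]
We claim that $Q(e,e')\ge 3$ if $e$ and $e'$ clash.
By symmetry, assume that $u\in N[y]$, so $I_g(u)=1$.
Since $e$ is not a first hop, $u$ is the head of a link of~$f$, and
$y\in N[u]$ gives $I_f(y)=1$.
Substitution yields $Q(e,e')=3+I_g(v)I_f(x)$, which proves the claim.

The sum of $d_f$ over all the hops of $g$ except the first telescopes, so its
absolute value is at most~$1$.
At most $L-1-|S_g|$ of these hops lie outside~$S_g$, hence
$\bigl|\sum_{e'\in S_g}d_f(e')\bigr|\le L-|S_g|$.
Write $A_{fg}=\sum_{e\in S_f}s_g(e)$, so that
$\bigl|\sum_{e\in S_f}d_g(e)\bigr|\le A_{fg}$.
It follows that
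\[
\sum_{e\in S_f}\sum_{e'\in S_g}Q(e,e')
\le |S_g|A_{fg}+|S_f|A_{gf}+(L-|S_g|)A_{fg}
\le L\,(A_{fg}+A_{gf}) .
\]
Sum this over all ordered pairs $(f,g)$.
Since $\sum_{g\in F}s_g(e)\le 2C$ for each hop~$e$, we obtain
$3p(S)\le 2L\sum_{f,g}A_{fg}\le 4LC|S|$.
\end{proof}

Let \textsc{Shortest-Schedule} be the variant of \textsc{Hop-By-Hop} whose
Phase~2 executes the lexicographically first shortest schedule that delivers
the old tours.
Each node finds it by exhaustive search.
The algorithm is deterministic, and Lemma~\ref{lem:window} applies to it
unchanged.

Its analysis uses the Chernoff bound~\cite[Chapter~4]{MU}: if $X$ is a sum of
independent $0$--$1$ random variables, $\mathrm{E}X\le\mu$ and
$0<\delta\le 1$, then $\Pr[X\ge(1+\delta)\mu]\le \exp(-\delta^2\mu/3)$.

\begin{theorem}
\label{thm:sharp}
Let $0<\varepsilon<1$ and $\rho\le 3(1-\varepsilon)/(4L+6)$.
On every network of $n$ nodes, against an adversary of type $(\rho,b,L)$,
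\textsc{Shortest-Schedule} has packet latency
\[
\cO\Bigl(\frac{n+bL}{\varepsilon}
+\frac{L\log(n/\varepsilon)}{\varepsilon^4}\Bigr).
\]
\end{theorem}

\begin{proof}
Put $\delta=\varepsilon/10$ and $C_0=10\delta^{-3}\ln(10n/\delta^3)$.
Let the preceding window have length~$w$, and put $C=\rho w+b+C_0$.
Every node conflicts with at most $C$ old tours.
The inequality $\ln z\le z$, for $z=\delta^3C/10$, gives
\begin{equation}
\label{eqn:large}
\ln(nC)\le \delta^3C/10+\ln(10n/\delta^3)\le\delta^3C/5 .
\end{equation}

We exhibit a short schedule.
It begins by performing all the first hops, which takes at most $2C$ rounds
by Lemma~\ref{lem:color}.
Let $H$ be the set of the remaining hops, in smallest-last order, and let
$D=\frac43LC$.
By Lemmas~\ref{lem:color} and~\ref{lem:inner}, each hop of $H$ clashes with
fewer than $D$ earlier ones.
Also $|H|\le nC$, since a node is the head of at most $C$ hops.

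Let $K=\lceil L/\delta\rceil$ and $\mu=D/K\ge 2\delta C/3$.
By~\eqref{eqn:large} we have $\delta^2\mu/3>\ln(nC)$, and in particular
$\delta\mu>1$.
Give each tour an independent uniformly random delay $r\in\{0,\dots,K-1\}$,
and put its $j$th hop, for $j\ge 2$, into the group numbered $r+j$.
For $e\in H$, let $X_e$ count the earlier hops that clash with $e$ and lie
in its group.
Condition on the delay of the tour of~$e$.
This tour contributes nothing to~$X_e$, the other tours independently
contribute $0$ or~$1$, and $\mathrm{E}X_e\le D/K=\mu$.
Hence $\Pr[X_e\ge(1+\delta)\mu]<1/(nC)$, and some choice of delays makes
$X_e<(1+\delta)\mu$ for all $e\in H$.

Fix such delays.
First-fit, in the order inherited from~$H$, colors each group with at most
$(1+\delta)\mu+1\le(1+2\delta)\mu$ colors.
Perform the groups by increasing number, one color per round.
This respects the order of the hops of each tour.
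There are at most $K+L\le(1+\delta)K$ groups, so the length of the whole
schedule is at most
\[
2C+(1+\delta)(1+2\delta)D\le(1+\varepsilon/2)\,(4L/3+2)\,C .
\]
Since $(1+\varepsilon/2)(4L/3+2)\rho\le 1-\varepsilon/2$,
Lemma~\ref{lem:window} applies with $\alpha=1-\varepsilon/2$ and
$\beta=\cO(L(b+C_0))$.
\end{proof}

Paths are simple, so $L$ may be replaced by $\min\{L,n\}$.
For fixed $\varepsilon$ the latency is thus $\cO(n\log n+bL)$, or
$\cO(n\log^4 n+bL)$ with one rumor per message.

\section{Conclusion}

Balance of the adversary does not suffice for stability in radio networks.
Let $\rho^*(L)$ be the supremum of the rates $\rho$ at which some algorithm
is stable against the type $(\rho,b,L)$ for all networks and all~$b$.
In place of the value $1/L$ asserted in~\cite{CCGJK}, we proved that
\[
\rho^*(1)=\frac12
\qquad\text{and}\qquad
\max\Bigl\{\frac1{2L},\,\frac3{4L+6}\Bigr\}\le\rho^*(L)\le\frac3{4L}
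\quad\text{for } L\ge 2 .
\]
Every rate below $1/L$ can be sustained if the adversary is constrained at
links instead.
We leave open the exact value of $\rho^*(L)$ for $L\ge 2$.

\end{document}
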